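\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bi}{\boldsymbol{\iota}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\bde}{\boldsymbol{\delta}}
\newcommand{\eps}{\varepsilon}

\title{How Much Endogeneity Can an Exogenous Network Layer Absorb? Sharp Thresholds for Identifying Social Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
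\maketitle

\begin{abstract}
\noindent An exogenous network can serve as an instrument for an endogenous one in the linear-in-means model, with no model of link formation. Existing results of this kind assume that the instrument is relevant, which itself restricts how links form. This paper determines how far the two layers may differ before identification can fail. The answer is a radius computed from the spectrum of the exogenous layer. Inside it, one moment estimator recovers peer and contextual effects at the root-$n$ rate under every formation rule. Outside it, for vertex-transitive or tree-like layers, two models with independent Gaussian errors and different peer effects generate asymptotically the same data. Suppose that each person has $d$ assigned friends and chooses $m$ more. Without contextual effects the threshold is $m=\sqrt d$, and for $d\ge4$ it is sharp even among unweighted, undirected networks. With contextual effects and a tree-like layer of large degree it is $1/m=1/\sqrt d+1/\sqrt{d-1}$. Methods that use only the mean independence of the errors have radius zero.
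\end{abstract}

\noindent{\it Keywords:} Endogenous Networks; Instrument Relevance; Linear-in-Means Models; Multiplex Networks; Quadratic Moments

\noindent{\it JEL code:} C21, C26, C31.

\section{Introduction}

People choose most of their peers, and this makes the influence of peers hard to measure. The usual framework is the \emph{linear-in-means model},
\begin{equation}\label{intro}
y_i=\alpha+\beta\sum_{j\ne i}w_{i,j}y_j+\sum_{j\ne i}w_{i,j}\bb x_j^\top\bde+\bb x_i^\top\bga+v_i,\qquad i=1,\dots,n,
\end{equation}
where $\beta$ is the peer effect, $\bde$ collects the contextual effects, and $\W=[w_{i,j}]$ is a row-normalized adjacency matrix. If $\W$ is exogenous, Bramoull\'e, Djebbari, and Fortin (2009) show that identification can essentially be read off the graph, from the linear independence of $\bb I$, $\W$, and $\W^2$.

For an endogenous $\W$, Estrada et al.\ (2026) propose to use a second, exogenous layer $\W_0$ on the same nodes as an instrument. The attraction is that link formation need not be modeled. Their identification theorem assumes a full-rank linear first stage with mean-independent errors, and they motivate the rank condition by overlap between the layers and by inter-layer intransitive triads. The first stage, however, is an outcome of link formation, and people can use the friends they choose to offset the peers they were given. This leaves open the question on which the approach rests: \emph{when does an exogenous layer identify the social effects no matter how the other layer forms?}

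This paper answers that question for a randomly assigned layer. The distance between the layers is measured by a number $\eps$ that can be computed from the data. A radius $\eps^*$ is then defined from the eigenvalues of $\W_0$. Theorem \ref{T1} shows that $(\beta,\bde)$ is root-$n$ estimable under every formation rule if $\eps<\eps^*$. For homogeneous layers it also shows that no consistent estimator exists if $\eps>\eps^*$. The radius is positive exactly when the limiting spectrum has at least three points, so it is a quantitative form of the condition of Bramoull\'e et al.

The radius has closed forms. Let everyone have $d$ assigned friends and choose $m$ more, by any rule. Without contextual effects the threshold is $m=\sqrt d$ (Theorems \ref{T2} and \ref{T3}). With 25 assigned friends, for example, four chosen friends can never destroy identification, and six can. With contextual effects and a tree-like layer, the threshold falls to about $\sqrt d/2$ (Proposition \ref{P1}). In particular, no fixed percentage of shared links short of 100 guarantees identification at all degrees.

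The closest earlier work takes relevance as an assumption. Chan et al.\ (2024) assume that the moment matrix between instruments and regressors has full rank. Kuersteiner and Prucha (2020) and An et al.\ (2026) combine linear and quadratic moments, under rank conditions on probability limits that depend on the formation process. Jochmans (2023) builds instruments from leave-own-out networks and notes that primitive conditions for their relevance are hard to give. Gao (2024) does establish relevance, for contextual effects and within a graphon model of link formation. Hayes and Levin (2024) and Wang and Jadbabaie (2025) study rates of estimation when the network is exogenous. In contrast, the threshold found here covers all formation rules, including strategic and simultaneous ones, and it comes with a matching impossibility result for all estimators.

Several tools are borrowed. Quadratic moments for network models are due to Kelejian and Prucha (1999) and Lee (2007), and Graham (2008) uses covariance restrictions under random assignment. The separation argument behind Theorem \ref{T1} is modeled on the lossless S-procedure of robust control (Megretski and Treil, 1993). Lemma \ref{L2} rests on the link between garblings and stochastic matrices (Blackwell, 1953).

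The paper proceeds as follows. Section \ref{back} describes the leading example. Section \ref{model} states the assumptions and the main results. Section \ref{est} defines the estimator, and Section \ref{disc} concludes. Appendix \ref{AppA} proves the main results, and Appendix \ref{AppB} contains two auxiliary lemmas.

\section{Background}\label{back}

\subsection{Assigned and Chosen Links}

In the leading example, a share $\rho$ of each person's attention goes to assigned peers and the rest goes to chosen ones:
\begin{equation}\label{mix}
\W=\rho\W_0+(1-\rho)\bb R.
\end{equation}
Here $\W_0=\A_0/d$, where $\A_0$ is the adjacency matrix of a simple $d$-regular graph. The matrix $\bb R$ of chosen links is nonnegative, with zero diagonal, unit row sums, and column sums at most $1+o(1)$. It may depend on covariates, errors, outcomes, and $\W_0$ in any way. If the chosen links form a simple $m$-regular graph $\bb B$ that shares no edge with $\A_0$, then
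\begin{equation}\label{graph}
\W=\frac{\A_0+\bb B}{d+m},\qquad \rho=\frac d{d+m}.
\end{equation}

\subsection{Why a Square Root Appears}

The following heuristic suggests the scale of the answer. Under random assignment, the total outcome of $d$ assigned peers varies across people by about $\sqrt d$ standard deviations. This variation is all that the instrument supplies. Choosing $m$ friends can move the total by about $m$ standard deviations. A person with a preferred value for the average outcome of her friends should therefore be able to undo her assignment once $m>\sqrt d$. Two things need proof. Above the threshold, everyone must be able to do this at once. Below it, no other pattern of choices may mimic a false parameter value.

\section{The Model}\label{model}

Let $\bS=[\y,\X]$, where $\X$ has $k\ge1$ columns, and write \eqref{intro} as
\begin{equation}\label{E1}
\y=\alpha\bi+\W\bS\bth+\X\bga+\bb v.
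\end{equation}
The social effects $\bth=(\beta,\bde^\top)^\top$ lie in $\Theta=[0,\bar\beta]\times[-\bar\delta,\bar\delta]^k$, where $0<\bar\beta<1$ and $\bar\delta\ge1$. The matrix $\W$ is nonnegative and $\W\bi=\bi$. The analysis is conditional on $\W_0$, which is symmetric with zero diagonal and spectral norm at most one. For an irregular graph one can use the symmetrically normalized adjacency matrix.

Fix $\rho\in(0,1]$ and let $\J=\bb I-\bi\bi^\top/n$. Let $\bL$ be the restriction of $\rho\J\W_0\J$ to the orthogonal complement of $\bi$. Let $\mu_n$ be the empirical distribution of its $n-1$ eigenvalues, and let $\sigma_n^2$ be the variance of $\mu_n$. For a $d$-regular layer with $d$ fixed, $\sigma_n\to\rho/\sqrt d$. The abbreviation w.p.a.1 means ``with probability approaching one.''

\begin{assumption}\label{A1}
The rows of $[\X,\bb v]$ are exchangeable. Their fourth moments and $\bga$ are bounded uniformly in $n$. The smallest eigenvalue of $n^{-1}[\X,\bb v]^\top\J[\X,\bb v]$ exceeds a positive constant w.p.a.1.
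\end{assumption}

Exchangeability holds if people are randomly assigned to the nodes of the exogenous layer, or if $(\bb x_i,v_i)$ is i.i.d.\ and independent of that layer.

\begin{assumption}\label{A2}
The matrix $\bb U=\J(\W-\rho\W_0)\J\bS$ satisfies $\bb U^\top\bb U\preceq\eps^2\,\bS^\top\J\bS$ w.p.a.1.
\end{assumption}

The matrix $\bb U$ plays the role of the first-stage error in Estrada et al.\ (2026). Here it need not be orthogonal to anything. Only its size is restricted, and the inequality involves observed quantities alone. It allows assigned links to be dropped and new links to be added. Under \eqref{mix} it holds for every $\eps>1-\rho$, because $\|\bb R\|\le1+o(1)$. Under \eqref{graph} it holds for $\eps=1-\rho$.

A sequence of models \eqref{E1} that satisfies Assumptions \ref{A1} and \ref{A2} is called \emph{$\eps$-admissible}. The law of $\W$ given $(\X,\bb v)$ is otherwise unrestricted. Two sequences are \emph{indistinguishable} if the total variation distance between their laws of $(\y,\X,\W)$ tends to zero. If their peer effects are distinct constants, no estimator is consistent under both.

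\begin{assumption}\label{A3}
$\mu_n$ converges weakly to a distribution $\mu$, and the largest eigenvalue of $\bL$ converges to $\bar\lambda=\max\operatorname{supp}\mu$.
\end{assumption}

The limit $\mu$ has mean zero, and its variance is denoted by $\sigma^2$. The layer is called \emph{homogeneous} if $\W_0=\A_0/d$ is $d$-regular with $d$ fixed and, for each $j$, the diagonal of $\A_0^j$ is constant for large $n$. This covers vertex-transitive graphs, such as rings, tori, and equal-sized groups, and regular graphs whose girth tends to infinity.

For $r\in\mathbb R$ and $t>\eps^2$, put $s=t-\eps^2$ and
\[
G=\int\frac{d\mu(\lambda)}{(\lambda+r)^2+s},\qquad H=\int\frac{(\lambda+r)\,d\mu(\lambda)}{(\lambda+r)^2+s}.
\]

\begin{definition}\label{D1}
The pair $(r,t)$ \emph{certifies} $\eps$ if
\begin{gather}
\begin{pmatrix}1&r\\ r&r^2+s+\sigma^2\end{pmatrix}\succ\frac t{sG}\begin{pmatrix}H^2+sG^2&H\\ H&1\end{pmatrix},\label{C1}\\
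t(1-\bar\beta\bar\lambda)^2>\eps^2\left[(1+r\bar\beta)^2+t\bar\beta^2\right].\label{C2}
\end{gather}
The \emph{radius of identification} $\eps^*$ is the supremum of the certified values $\eps>0$, or zero if there are none.
\end{definition}

The main result is that this radius marks the boundary of identification.

\begin{theorem}\label{T1}
Let Assumption \ref{A3} hold.
\begin{enumerate}
\item[(i)] If $\eps<\eps^*$, the estimator of Section \ref{est} satisfies $\widehat\bth-\bth=O_p(n^{-1/2})$ along every $\eps$-admissible sequence.
\item[(ii)] If the layer is homogeneous and $\eps^*<\eps\le1-\rho$, there are two indistinguishable $\eps$-admissible sequences whose peer effects are distinct constants. In both, the rows of $[\X,\bb v]$ are i.i.d.\ Gaussian, $\bb v$ has mean zero and is independent of $\X$, and $\W$ has the form \eqref{mix} with at most $(k+3)n$ chosen links.
\end{enumerate}
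\end{theorem}

For networks of the form \eqref{mix} on a homogeneous layer, the social effects are thus estimable under every formation rule if $1-\rho<\eps^*$, and not if $1-\rho>\eps^*$. The estimator in part (i) uses only a fixed number of covariance restrictions. By part (ii), knowing that the errors are independent and Gaussian would not extend its reach.

\subsection{Computing the Radius}

\begin{proposition}\label{P1}
Let Assumption \ref{A3} hold.
\begin{enumerate}
\item[(i)] $\eps^*\le\sigma$, and $\eps^*>0$ if and only if $\mu$ has at least three support points.
\item[(ii)] Let the layer be $d$-regular, $d\ge2$, with girth tending to infinity. If $d\ge25$ or $\bar\beta\le0.4$, then
\[
\eps^*=\frac\rho d\left(\frac1{\sqrt d}+\frac1{\sqrt{d-1}}\right)^{-1}.
\]
\end{enumerate}
\end{proposition}

Rings and the graphs of Lubotzky, Phillips, and Sarnak (1988) satisfy Assumption \ref{A3} and have growing girth. With $\rho=d/(d+m)$, the condition $1-\rho<\eps^*$ in part (ii) becomes
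\[
\frac1m>\frac1{\sqrt d}+\frac1{\sqrt{d-1}}.
\]
Equal-sized groups, a common experimental design, have only two eigenvalues. Their radius is zero, so an arbitrarily small weight on chosen links can destroy identification.

\subsection{The Model without Contextual Effects}

If $\bde=\bb 0$ is known, the radius is the standard deviation of the spectrum. One can also find the optimal rate as $\eps$ approaches it.

\begin{theorem}\label{T2}
Let $\bde=\bb 0$ and $0<\eps\le1-\rho$.
\begin{enumerate}
\item[(i)] For any layers, and any $\rho$ and $\eps<\sigma_n$ that may vary with $n$, the estimator of Section \ref{est} satisfies
\[
\widehat\beta-\beta=O_p\left(\frac1{\sqrt n\,(\sigma_n-\eps)}\right)
\]
along every $\eps$-admissible sequence.
\end{enumerate}
Now fix $d$, $\rho$, and $\eps$. Let the layer be $d$-regular, and put $\sigma=\rho/\sqrt d$.
\begin{enumerate}
\item[(ii)] If $\eps<\sigma$, there are two $\eps$-admissible sequences such that, for large $n$, every estimator errs by at least $1/[8\sqrt n(\sigma-\eps)]$ with probability at least $1/4$ under one of them.
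\item[(iii)] If $\eps>\sigma$, there are mutually indistinguishable $\eps$-admissible sequences, one for each $\beta\in[0,\bar\beta]$.
\end{enumerate}
The sequences in (ii) and (iii) have the properties listed in the last sentence of Theorem \ref{T1}(ii).
\end{theorem}

\subsection{Identification Failure}

The counterexamples so far use weighted, directed links. The threshold $\sqrt d$ does not depend on that freedom.

\begin{theorem}\label{T3}
Fix $d$ and $m\ge3$ with $m^2>d$. Let $\A_0$ be any sequence of simple $d$-regular graphs with $mn$ even. There are mutually indistinguishable sequences, one for each $\beta\in[0,\bar\beta]$, in which Assumption \ref{A1} holds, $\bde=\bb 0$, and $\W$ has the form \eqref{graph}. The sample variance of $\W\y$ converges in probability to a positive constant.
\end{theorem}

Consider unweighted, undirected networks \eqref{graph} with $d\ge4$ and no contextual effects. By Theorems \ref{T2} and \ref{T3}, the peer effect is root-$n$ estimable under every formation rule if $m^2<d$, and the data can be uninformative about it if $m^2>d$. In the counterexample each person has a target for the mean outcome of her friends, unrelated to her assignment, and attains it exactly. Every assigned link is kept.

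The covariance restrictions in Assumption \ref{A1} are essential for the positive results.

\begin{proposition}\label{P2}
Let the layer be homogeneous, let Assumption \ref{A3} hold, and let $0<\eps\le1-\rho$. For each $\beta\in[0,\bar\beta]$ there is an $\eps$-admissible sequence with $\bde=\bb 0$, $\bga\ne\bb 0$, and i.i.d.\ centered Gaussian errors independent of $\X$, in which $\W\y$ equals, w.p.a.1, a mean-zero vector that is independent of $\X$.
\end{proposition}

Up to an event of vanishing probability, every value of the peer effect then gives a residual that is mean independent of $(\X,\W_0)$. No instrument built from $(\X,\W_0)$, such as $\W_0\X$ or $\W_0^2\X$, is relevant for $\W\y$, however small $\eps$ is.

\section{Estimation}\label{est}

The estimator has three steps.

\medskip\noindent\underline{Step One:} Choose a pair $(r,t)$ that certifies some value at least as large as $\eps$, and replace $\eps$ by that value. This is possible when $\eps<\eps^*$, and Assumption \ref{A2} continues to hold.

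\medskip\noindent\underline{Step Two:} With $s=t-\eps^2$, define
\[
f_1(\lambda)=\lambda,\quad f_2(\lambda)=\lambda^2,\quad f_3(\lambda)=\frac1{(\lambda+r)^2+s},\quad f_4(\lambda)=\frac{\lambda+r}{(\lambda+r)^2+s}.
\]
Let $\bb M_j$ be the symmetric matrix that annihilates $\bi$ and equals $f_j(\bL)-(\int f_j\,d\mu_n)\bb I$ on its orthogonal complement. Each $\bb M_j$ has trace zero.

\medskip\noindent\underline{Step Three:} With $\bb u(\bth)=\J(\y-\W\bS\bth)$, let $\widehat\bth$ minimize over $\Theta$ the function
\begin{equation}\label{crit}
\sum_{j=1}^4\left\{\left[n^{-1}\bb u(\bth)^\top\bb M_j\bb u(\bth)\right]^2+\left|n^{-1}\X^\top\bb M_j\bb u(\bth)\right|^2\right\}.
\end{equation}

When $\bde=\bb 0$ is known, Step One is skipped, only $j=1,2$ are used, and the minimization is over $\beta$. In neither case is a first stage or a formation model estimated.

\section{Discussion}\label{disc}

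An exogenous layer removes the need for a model of link formation within a radius that its own spectrum determines. The radius can be computed before an experiment is run. When both kinds of social effects are of interest, it favors overlapping neighborhoods over equal-sized groups.

The results have limits. The radius describes the worst case, so outside it a particular formation rule may still give a relevant instrument, and that has to be established separately. The boundary cases $\eps=\eps^*$ and $m^2=d$ are not decided. With contextual effects, sharpness is proved for homogeneous layers and weighted chosen links, and the exact threshold for unweighted links remains open. Finally, the paper gives rates of convergence but no limiting distribution.

\appendix
\section{Proofs of Main Results}\label{AppA}

Throughout, $C$ and $c_0$ denote positive constants that do not depend on $n$ and may change between occurrences. For real numbers $a,b,c,z$, define
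\[
p_1=c-\lambda z,\qquad p_2=z-a-\lambda b,
\]
\begin{equation}\label{Lam}
\Lambda_\lambda(a,b,c,z)=(p_1-rp_2)^2+tp_2^2-\eps^2\left[(z-rb)^2+tb^2\right].
\end{equation}
For $s=t-\eps^2>0$, let $F_\lambda(a,b,c)=\min_z\Lambda_\lambda(a,b,c,z)$.

To compute $F_\lambda$, put $K=\lambda+r$, $\tilde z=z-rb$, $\tilde a=a-2rb$, and $\tilde c=b+(c+ra-r^2b)/t$. Then
\[
\Lambda_\lambda=[t(\tilde c-b)-K\tilde z]^2+t(\tilde z-\tilde a-Kb)^2-\eps^2(\tilde z^2+tb^2).
\]
Minimizing over $\tilde z$ gives
\begin{equation}\label{F}
\frac{F_\lambda}t=t(\tilde c-b)^2+(\tilde a+Kb)^2-\eps^2b^2-\frac{t(K\tilde c+\tilde a)^2}{K^2+s}.
\end{equation}
Three consequences are used below. First, the coefficients of $F_\lambda$ are linear combinations of $1,f_1,\dots,f_4$. Second,
\[
\int\frac{F_\lambda}t\,d\mu=tsG\tilde c^2-2t\tilde c(b+H\tilde a)+(\tilde a+rb)^2+(s+\sigma^2)b^2-tG\tilde a^2.
\]
Minimizing over $\tilde c$ shows that \eqref{C1} holds if and only if $\int F_\lambda\,d\mu$ is positive definite in $(a,b,c)$. Third,
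\begin{equation}\label{F0}
(K^2+s)F_\lambda(a,0,c)=t(c-\lambda a)^2-\eps^2\left[(c+ra)^2+ta^2\right].
\end{equation}
Hence \eqref{C2} holds if and only if $F_{\bar\lambda}(\bar\beta,0,1)>0$.

\begin{proof}[Proof of Theorem \ref{T1}(i)]
Center all vectors and write $\|\bb p\|_n^2=\bb p^\top\bb p/n$. Let $\bb T=\J\W$. Since $\W\bi=\bi$, centering $\bS$ does not change $\bb T\bS$. Put $\bb u=\bb u(\bth)=\J(\X\bga+\bb v)$ and $\widehat{\bb u}=\bb u(\widehat\bth)$.

Let $\omega_n$ be the largest value of $|n^{-1}\bb p^\top\bb M_j\bb q|$ over $j$ and over pairs $\bb p,\bb q$ that are both columns of $[\X,\bb u]$ or both columns of $[\X,\widehat{\bb u}]$. Lemma \ref{L1} bounds the pairs of the first kind. Since $\widehat\bth$ minimizes \eqref{crit}, it follows that $\omega_n=O_p(n^{-1/2})$. Write $\bb h=\bth-\widehat\bth=(\Delta,\bb h_\delta^\top)^\top$ and suppose that $\bb h\ne\bb 0$. It suffices to show that $|\bb h|\le C\omega_n$ w.p.a.1.

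\emph{Step 1: the use of Assumption \ref{A2}.} Define
\[
\bb z=\frac{\bS\bb h}{|\bb h|},\quad \bb c=\bb T\bb z=\frac{\widehat{\bb u}-\bb u}{|\bb h|},\quad \bb b=\frac{\X(\Delta\bde-\beta\bb h_\delta)}{|\bb h|},\quad \bb e=\frac{\Delta\bb u+\X\bb h_\delta}{|\bb h|},
\]
and $\bb a=\bb e+\beta\bb c$. Substitution gives $\bb z-\beta\bb T\bb z-\bb T\bb b=\bb e$. Therefore
\[
(\bb T-\bL)\bb z=\bb c-\bL\bb z,\qquad(\bb T-\bL)\bb b=\bb z-\bb a-\bL\bb b.
\]
Take coordinates $(a_i,b_i,c_i,e_i,z_i)$ in an orthonormal eigenbasis of $\bL$, with eigenvalues $\lambda_i$. For a family of quadratic forms $Q_\lambda$, let $[Q_\lambda]$ denote $n^{-1}\sum_iQ_{\lambda_i}$ evaluated at these coordinates. Both $\bb z-r\bb b$ and $\bb b$ lie in the column space of $\J\bS$. Applying Assumption \ref{A2} to each of them gives
\begin{equation}\label{neg}
[F_\lambda]\le[\Lambda_\lambda]\le0.
\end{equation}

\emph{Step 2: the use of the moments.} Let $q_1,\dots,q_5$ be the forms
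\[
b^2,\qquad be,\qquad e^2,\qquad bc,\qquad c(2e+\Delta c).
\]
Then, for all $j$ and $l$,
\begin{equation}\label{white}
\left|\left[\left(f_j(\lambda)-\textstyle\int f_j\,d\mu_n\right)q_l\right]\right|\le C\omega_n/|\bb h|.
\end{equation}
For the first four forms this follows from the definitions and the boundedness of $\Theta$. For the fifth, use $2\bb e+\Delta\bb c=\{\Delta(\bb u+\widehat{\bb u})+2\X\bb h_\delta\}/|\bb h|$ together with
\[
(\widehat{\bb u}-\bb u)^\top\bb M_j(\widehat{\bb u}+\bb u)=\widehat{\bb u}^\top\bb M_j\widehat{\bb u}-\bb u^\top\bb M_j\bb u.
\]

\emph{Step 3: the remaining coefficient.} These five forms and $c^2$ are a basis of the quadratic forms in $(b,e,c)$. Write
\[
F_\lambda(e+\beta c,b,c)=\chi(\lambda)c^2+\sum_{l=1}^5g_l(\lambda)q_l.
\]
The functions $\chi$ and $g_l$ are combinations of $1,f_1,\dots,f_4$ with bounded coefficients. Since $2ec=q_5-\Delta c^2$, the coefficient $\chi$ is the bilinear form of $F_\lambda$ evaluated at $(\beta,0,1)$ and $(\widehat\beta,0,1)$. By \eqref{F0},
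\[
(K^2+s)\chi(\lambda)=t(1-\beta\lambda)(1-\widehat\beta\lambda)-\eps^2\left[(1+r\beta)(1+r\widehat\beta)+t\beta\widehat\beta\right].
\]
The function $x\mapsto\sqrt t(1-x\bar\lambda)-\eps\{(1+rx)^2+tx^2\}^{1/2}$ is concave. It is positive at $0$ because $t>\eps^2$, and at $\bar\beta$ by \eqref{C2}. So it has a positive minimum on $[0,\bar\beta]$. The Cauchy--Schwarz inequality and Assumption \ref{A3} then give $c_0\le\chi(\lambda_i)\le C$ for all $i$ and large $n$.

\emph{Step 4: reweighting.} Let $\bar F$, $\bar\chi$, and $\bar g_l$ be the averages of $F_\lambda$, $\chi$, and $g_l$ under $\mu_n$. The $c^2$ term cancels in the difference
\[
F_\lambda-\frac{\chi(\lambda)}{\bar\chi}\bar F=\sum_{l=1}^5\left\{g_l(\lambda)-\frac{\chi(\lambda)}{\bar\chi}\bar g_l\right\}q_l.
\]
Each function in braces has mean zero under $\mu_n$, so it is a bounded combination of the centered $f_j$. By \eqref{C1} and Assumption \ref{A3}, $\bar F\ge\kappa e^2$ for some $\kappa>0$ and large $n$. With \eqref{neg} and \eqref{white}, this yields
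\begin{equation}\label{final}
0\ge[F_\lambda]\ge c_0\kappa\|\bb e\|_n^2-C\omega_n/|\bb h|.
\end{equation}
Finally, $|\bb h|\bb e=\Delta\bb v+\X(\Delta\bga+\bb h_\delta)$, so Assumption \ref{A1} gives $\|\bb e\|_n^2\ge c_0$ w.p.a.1. Hence $|\bb h|\le C\omega_n/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(ii)]
\emph{Step 1: a separation argument.} A \emph{configuration} is a quadruple $(a,b,c,z)$ of polynomials in $\lambda$ of one of two types. In type I, $a$, $b$, and $c$ are constants. In type II, $(a,b,c)=(\bar\beta g,0,g)$ for a polynomial $g$. In both types $z$ is arbitrary. To each configuration attach the matrix
\[
\boldsymbol\Gamma=\int\left\{\binom{p_1}{p_2}\binom{p_1}{p_2}^{\!\top}-\eps^2\binom zb\binom zb^{\!\top}\right\}d\mu.
\]
The claim is that some finite sum of these matrices is negative definite.

Suppose not. The finite sums form a convex cone that misses the open cone of negative definite matrices. So there is a nonzero $\boldsymbol\Psi\succeq0$ with $\operatorname{tr}(\boldsymbol\Psi\boldsymbol\Gamma)\ge0$ for every configuration. The configuration $(0,1,0,\lambda)$ has $\Gamma_{22}=-\eps^2$, which rules out $\Psi_{11}=0$. After scaling,
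\[
\boldsymbol\Psi=\begin{pmatrix}1&-r\\-r&r^2+t\end{pmatrix}\text{ with }t\ge0,\qquad\operatorname{tr}(\boldsymbol\Psi\boldsymbol\Gamma)=\int\Lambda_\lambda\,d\mu.
\]
Polynomial approximation gives two facts.
\begin{enumerate}
\item[(a)] $\int\Lambda_\lambda(a,b,c,z(\lambda))\,d\mu\ge0$ for constants $a,b,c$ and every $z$ continuous on $\operatorname{supp}\mu$.
\item[(b)] $\Lambda_\lambda(\bar\beta g,0,g,z)\ge0$ for all real $g,z$ and all $\lambda\in\operatorname{supp}\mu$. To see this, multiply $g$ and $z$ by a common polynomial concentrated near $\lambda$.
\end{enumerate}
Taking $g=0$ in (b) gives $K^2+s\ge0$ on the support. If $s<0$, then $z=1/K$ is continuous there and $\Lambda_\lambda(0,0,1,z)=s/K^2<0$, contrary to (a). Thus $t\ge\eps^2$.

Now replace $\eps$ by any $\eps_1\in(0,\eps)$, keeping $(r,t)$. This adds $(\eps^2-\eps_1^2)\{(z-rb)^2+tb^2\}$ to $\Lambda_\lambda$. The added term vanishes only if $z=b=0$, and then $\Lambda_\lambda=(c+ra)^2+ta^2$, which is positive unless $a=c=0$. At $\eps_1$ the minimizing $z$ is continuous in $\lambda$. So (a) shows that $\int F_\lambda\,d\mu$ is positive definite at $\eps_1$, and (b) shows that $F_{\bar\lambda}(\bar\beta,0,1)>0$. Every $\eps_1<\eps$ is therefore certified, which contradicts $\eps>\eps^*$. This proves the claim.

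\emph{Step 2: two models.} Take configurations $(a_j,b_j,c_j,z_j)$ with $\sum_j\boldsymbol\Gamma_j\prec0$. Let $\bL_0=\rho\W_0$, and let the $\boldsymbol\xi_j$ be independent $N(\bb 0,\bb I)$ vectors. Put $\bb w=\sum g_j(\bL_0)\boldsymbol\xi_j$, where the sum is over type II. Fix $\kappa>\max_{[-1,1]}\sum g_j^2$ and a small $\Delta\in(0,\bar\beta)$. Let $\boldsymbol\zeta$ be an independent centered Gaussian vector with covariance $\tfrac14\Delta^2\{\kappa\bb I-\sum g_j(\bL_0)^2\}$. For $k=1$, define
\begin{gather*}
\y=\sum_jz_j(\bL_0)\boldsymbol\xi_j,\qquad\bb x=\sum_jb_j\boldsymbol\xi_j,\qquad\bb c=\sum_jc_j(\bL_0)\boldsymbol\xi_j,\\
\bb a=\sum_ja_j(\bL_0)\boldsymbol\xi_j-\tfrac12\Delta\bb w+\boldsymbol\zeta,\qquad\bb P=[\bb c,\ \y-\bb a].
\end{gather*}
Let $\boldsymbol\Sigma$ and $\boldsymbol\Omega$ be the limiting covariances of a row of $\bS=[\y,\bb x]$ and of a row of $\bb P-\bL_0\bS$. By homogeneity,
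\[
\boldsymbol\Omega-\eps^2\boldsymbol\Sigma=\sum_j\boldsymbol\Gamma_j+O(\Delta).
\]
Fix $\Delta$ so small that this is negative definite. In particular $\boldsymbol\Sigma\succ0$. Lemma \ref{L2} gives, w.p.a.1, a network with $\W\y=\bb c$ and $\W\bb x=\y-\bb a$. For $\beta=\bar\beta$ and for $\beta=\bar\beta-\Delta$, respectively,
\[
\y-\beta\W\y-\W\bb x=\bb a-\beta\bb c=\sum_{\text{type I}}(a_j-\beta c_j)\boldsymbol\xi_j+\left(\boldsymbol\zeta\mp\tfrac12\Delta\bb w\right).
\]
The last term is $N(\bb 0,\tfrac14\Delta^2\kappa\bb I)$ and is independent of the type I vectors. Hence $\bb a-\beta\bb c=\gamma_\beta\bb x+\bb v_\beta$, where $\bb v_\beta$ has i.i.d.\ nondegenerate centered Gaussian entries and is independent of $\bb x$.

The same data thus satisfy \eqref{E1} with $\alpha=0$, $\delta=1$, and either value of $\beta$. On the event that the construction fails, set $\W=\W_0$ and let $\y$ solve \eqref{E1} with error $\bb v_\beta$. The two data sets then differ only on that event. The same convention is used whenever Lemma \ref{L2} is applied below. For $k>1$, add independent standard normal covariates $\bb x_l$ with zero coefficients, and append the columns $\bL_0\bb x_l$ to $\bb P$.
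\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
(i) At $(a,b,c,z)=(0,1,0,0)$ one has $\int\Lambda_\lambda\,d\mu=(r^2+t)(\sigma^2-\eps^2)$. So \eqref{C1} forces $\eps<\sigma$.

If $\mu$ has at most two support points, choose $(a,b,c)\ne0$ with $b\lambda^2+a\lambda-c=0$ on the support, and take $z=a+\lambda b$. Then $p_1=p_2=0$, so \eqref{C1} fails for every $\eps$. If $\mu$ has at least three support points, no such triple exists. Then $\int F_\lambda\,d\mu$ is positive definite at $\eps=0$, $r=0$, $t=1$. By continuity, this pair certifies all small $\eps>0$.

(ii) Condition \eqref{C1} is unchanged if $\lambda$, $\eps$, $r$, and $\sqrt t$ are multiplied by a common factor. Measure them in units of $\rho/d$, and put $q=d-1$. Then $\mu$ is the Kesten--McKay law (Kesten, 1959; McKay, 1981). It is symmetric, has variance $d$ and support $[-2\sqrt q,2\sqrt q]$, and satisfies
\[
\int\frac{\eta\,d\mu}{\lambda^2+\eta^2}=\frac1{\eta+dh}\quad\text{for }\eta>0,\text{ where }h>0\text{ solves }h=\frac1{\eta+qh}.
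\]
If $(r,t)$ satisfies \eqref{C1}, so does $(-r,t)$, by the substitution $(\lambda,b,c)\mapsto(-\lambda,-b,-c)$. The average of the two forms \eqref{Lam} is the form for $(0,t+r^2)$, so that pair also satisfies \eqref{C1}.

For $r=0$ one has $H=0$, and \eqref{C1} becomes
\[
tG<1,\qquad\eps^2<\phi(s):=s\{(s+d)G-1\}.
\]
With $s=\eta^2$ and $u=h^2\in(0,1/q)$,
\[
s=\frac{(1-qu)^2}u,\qquad sG=\frac{1-qu}{1+u},\qquad\phi=dq\,\frac{u(1-qu)}{1+u}.
\]
The maximum of $\phi$ is at $1+u=\sqrt{d/q}$. Let $p=\sqrt q/(\sqrt d+\sqrt q)<1/2$. At the maximum, $s=dp$, $G=1/d$, and $\phi=dp^2$. Hence no $\eps\ge p\sqrt d$ is certified.

For $\eps<p\sqrt d$, take $r=0$ and $s=dp$. Then $tG<p+p^2<1$, so \eqref{C1} holds. Also $\eps^2/t<p/(1+p)<1/3$. In the original units, \eqref{C2} reads
\[
(1-\bar\beta\bar\lambda)^2-\bar\beta^2\eps^2>\eps^2/t,
\]
with $\bar\lambda\le\min\{1,2/\sqrt d\}$ and $\eps^2\le1/(4d)$. The left side is at least $0.35$ if $d\ge25$, and at least $0.34$ if $\bar\beta\le0.4$. Therefore $\eps^*=(\rho/d)p\sqrt d$, which is the stated value.
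\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
(i) Follow the proof of Theorem \ref{T1}(i). Now $\bb b=\bb 0$ and $\bb a=\bb z$. Use the form $F_\lambda=(c-\lambda a)^2-\eps^2a^2$, whose coefficients involve only $1,f_1,f_2$. Assumption \ref{A2} gives $[F_\lambda]\le0$. Since $|\lambda|\le\rho$ and $\rho+\eps\le1$,
\[
\chi(\lambda)=(1-\beta\lambda)(1-\widehat\beta\lambda)-\eps^2\beta\widehat\beta\in\left[(1-\bar\beta)^2,\,4\right].
\]
Let $\ell$ be the mean of $\mu_n$. Since $e=(1-\beta\ell)a-\beta(c-\ell a)$,
\[
\bar F=(c-\ell a)^2+(\sigma_n^2-\eps^2)a^2\ge\tfrac15(\sigma_n^2-\eps^2)e^2.
\]
The squared Frobenius norms of $\bb M_1$ and $\bb M_2$ are at most $4n\sigma_n^2$. So Lemma \ref{L1} gives $\omega_n=O_p(\sigma_n/\sqrt n)$. By \eqref{final}, $|\widehat\beta-\beta|\le C\omega_n/(\sigma_n^2-\eps^2)$ w.p.a.1, which proves (i).

(ii) Let $\kappa=\min\{1,2(1-\eps/\sigma)\}$, so that $(1-\kappa)\sigma<\eps$ and $\kappa\sigma\le2(\sigma-\eps)$. Let $[\X,\bb v]$ have independent standard normal entries. For $\beta=0$ and for $\beta=\beta_n:=1/(2\sqrt n\kappa\sigma)$, put
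\[
\y=(\bb I-\beta\kappa\bL_0)^{-1}\bb v,\qquad\bb P=[\kappa\bL_0\y,\ \bL_0\X].
\]
Any network with $\W\bS=\bb P$ gives $\y=\beta\W\y+\bb v$. Under $\beta=0$, Lemma \ref{L2} supplies such a network as a function of $\bS$, and Assumption \ref{A2} holds.

The Kullback--Leibler divergence of the law of $\bS$ under $\beta_n$ from its law under $0$ is
\[
\tfrac12\sum_i\left\{(1-\beta_n\kappa\lambda_i)^{-2}-1+2\log(1-\beta_n\kappa\lambda_i)\right\}\to\tfrac14,
\]
where the $\lambda_i$ are the eigenvalues of $\bL_0$. Since it is bounded, events that hold w.p.a.1 under $0$ also hold w.p.a.1 under $\beta_n$. So the same network function makes both sequences admissible. By Pinsker's inequality, their total variation distance is eventually below $1/2$. Any estimator therefore errs by at least $\beta_n/2\ge1/[8\sqrt n(\sigma-\eps)]$ with probability at least $1/4$ under one of them.

(iii) Let $[\X,\y^0]$ have independent standard normal entries, and put $\y=\X\bga+\y^0$ for any fixed $\bga$. Let $\bb P$ be independent of them, with i.i.d.\ $N(0,\eta^2)$ entries. Then $\boldsymbol\Omega=\eta^2\bb I+\sigma^2\boldsymbol\Sigma\prec\eps^2\boldsymbol\Sigma$ for small $\eta$, so Lemma \ref{L2} applies. For every $\bth$, the error $\y^0-\bb P\bth$ is i.i.d.\ Gaussian and independent of $\X$.
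\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The plan is to construct exchangeable integer pairs $(y_i,\tau_i)$ for which, w.p.a.1, some simple $m$-regular graph $\bb B$, edge-disjoint from $\A_0$, satisfies
\begin{equation}\label{target}
(\A_0+\bb B)\y=\boldsymbol\tau.
\end{equation}
Each person first requests $m$ outcome values with the required sum. The requests are then adjusted until they can be matched in pairs.

\emph{Step 1: the distribution of outcomes.} Let $M=\lfloor0.4\log n\rfloor$ and $I=\{-M,\dots,M\}$. Let $\tau$ be an integer with $\Pr(\tau=j)\propto e^{-|j|}$. The \emph{split} of an integer $D$ is the following $m$-tuple in $I$.
\begin{itemize}
\item If $0<|D|\le mM$, its entries equal $\lfloor D/m\rfloor$ or $\lceil D/m\rceil$ and sum to $D$.
\item If $D=0$, it is $\pm(b,j-b,-j,0,\dots,0)$. The sign and $j\in\{0,1\}$ are uniform, and $b\in\{0,\dots,M\}$ has probability proportional to $e^{-b}$, all independently.
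\item If $|D|>mM$, it is the zero tuple.
\end{itemize}
For a symmetric law $\pi$ on $I$, let $D$ be $\tau$ minus the sum of $d$ independent draws from $\pi$. Let $\Phi(\pi)$ be the law of a uniformly chosen entry of the split of $D$. It is again symmetric.

Given $D$ with $|D|\le mM$, this entry minus $D/m$ has mean zero. It is either bounded by one or has an exponential tail of rate one. So its moment generating function, like that of $\tau$, is at most $\exp(C_1x^2)$ for $|x|\le0.9$, where $C_1$ does not depend on $n$. If the moment generating function of $\pi$ is at most $\exp(C_2x^2)$ on that interval, then that of $\Phi(\pi)$ is at most
\[
\exp(C_1x^2)\,E\cosh(xD/m)\le\exp\{(2C_1+C_2d/m^2)x^2\}.
\]
The event $|D|>mM$ is covered here because $\cosh\ge1$. Since $m^2>d$, one can take $C_2=2C_1/(1-d/m^2)$. Then $\Phi$ maps a nonempty compact convex set of laws continuously into itself. By Brouwer's theorem it has a fixed point $\pi$.

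For this $\pi$, $\Pr(|D|\ge mM)\le Ce^{-2.7M}=O(n^{-1.08})$. Also $\Pr(D=0)\ge c_0$, since $\tau$ has full support and the variance of $\pi$ is bounded. Consequently
\[
c_0e^{-|b|}\le\pi(b)\le Ce^{-0.9|b|},\qquad b\in I.
\]

\emph{Step 2: requests.} Draw all $y_i$ from $\pi$ and all $\tau_i$ as above, independently. Split each $D_i=\tau_i-(\A_0\y)_i$, independently across $i$. Let $N(a,b)$ count the entries equal to $b$ in the splits of people with $y_i=a$. Since $D_i$ is independent of $y_i$, one has $EN(a,b)=nm\pi(a)\pi(b)$, which is symmetric.

People at distance more than two in $\A_0$ contribute independently. So the variance of each count below is at most $C$ times its mean. Chebyshev's inequality and a union bound show that the following hold w.p.a.1.
\begin{enumerate}
\item[(a)] $|D_i|<mM$ for all $i$.
\item[(b)] $|N(a,b)-EN(a,b)|\le n^{0.505}e^{-0.45(|a|+|b|)}$ for all $a,b\in I$.
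\item[(c)] For all $a\in I$, $0\le b\le M$, and $j\in\{0,1\}$, at least $c_0ne^{-|a|-b}$ people have $y_i=a$, $D_i=0$, and split $(b,j-b,-j,0,\dots,0)$.
\end{enumerate}

\emph{Step 3: two global constraints.} If $\sum y_i\tau_i$ is odd, add one to $\tau_i$ for a uniformly chosen person with $y_i=1$. Next let $Z=(d+m)\sum y_i-\sum\tau_i$, which is $O_p(\sqrt n)$. Add the sign of $Z$ to $\tau_i$ for $|Z|$ uniformly chosen distinct people with $y_i=0$. Skip an operation if too few people are available, which happens with vanishing probability.

These operations use neither the labels nor $\A_0$, so the pairs $(y_i,\tau_i)$ remain exchangeable. Split the altered $D_i$ again and update $N$. The counts in (b) and (c) change only for $a\in\{0,1\}$, and by $O_p(\sqrt n)$. Since $\y^\top\A_0\y$ is even, one now has
\begin{equation}\label{glob}
\sum_iD_i=m\sum_iy_i,\qquad\sum_iy_iD_i\text{ is even}.
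\end{equation}

\emph{Step 4: a symmetric target.} Define an integer matrix $N^*$ as follows. For $a,b\notin\{0,1\}$, let $N^*(a,b)=\min\{N(a,b),N(b,a)\}$, rounded down to an even number if $a=b$. For $a\notin\{0,1\}$, choose $N^*(a,0)$ and $N^*(a,1)$ so that $\nu=N^*-N$ satisfies
\begin{equation}\label{rows}
\sum_b\nu(a,b)=\sum_bb\,\nu(a,b)=0.
\end{equation}
For these $a$, set $N^*(0,a)=N^*(a,0)$ and $N^*(1,a)=N^*(a,1)$. Determine the last four entries by imposing \eqref{rows} for $a=0,1$.

By \eqref{glob} and \eqref{rows}, $\sum(b-a)N^*(a,b)=0$. Hence $N^*(0,1)=N^*(1,0)$, and $N^*$ is symmetric. Likewise $\sum ab\,N^*(a,b)$ is even, so $N^*(1,1)$ is even. Since $\sum N^*(a,b)=mn$ is even, so is $N^*(0,0)$.

By (b), $|\nu(a,b)|\le Cn^{0.505}e^{-0.45(|a|+|b|)}$ for $a\notin\{0,1\}$, and $|\nu(a,b)|\le CM^2n^{0.505}$ for $a\in\{0,1\}$. As $e^M\le n^{0.4}$, both bounds imply that, for large $n$,
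\begin{equation}\label{nu}
|\nu(a,b)|\le n^{0.95}e^{-|a|-|b|}.
\end{equation}
The same bound holds for $|N(a,b)-nm\pi(a)\pi(b)|$. So every entry of $N^*$ is at least $c_0n^{0.2}$.

\emph{Step 5: adjusting the requests.} Let $\langle b\rangle$ denote a unit mass at $b$. Changing a person's split from the zero tuple to $(b,j-b,-j,0,\dots,0)$ preserves its sum. It adds to her row of $N$ the vector
\[
g_{b,j}=\langle b\rangle+\langle j-b\rangle+\langle-j\rangle-3\langle0\rangle,
\]
and the reverse change subtracts this vector.

Each row $\nu(a,\cdot)$ is an integer combination of the $g_{b,j}$. Indeed, for $b=M,\dots,2$ in turn, use $g_{b,0}$ to clear the entry at $-b$, and then $g_{b,1}$ to clear the entry at $b$. Finally use $g_{1,0}$ to clear the entry at $-1$. The remainder is supported on $\{0,1\}$ and vanishes by \eqref{rows}.

The coefficients at level $b\ge2$ are at most $\sum_{|b'|\ge b}|\nu(a,b')|$ in absolute value. By \eqref{nu}, the coefficients at every level $b\ge1$ are therefore $O(n^{0.95}e^{-|a|-b})$. By (c), enough distinct people are available to make all these changes. Afterward, every split still sums to $D_i$, and the counts equal $N^*$.

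\emph{Step 6: the graph.} Regard each entry $b$ in the split of a person with $y_i=a$ as a half-edge of class $(a,b)$. Since $N^*$ is symmetric with even diagonal, the half-edges of class $(a,b)$ can be paired with those of class $(b,a)$. This gives an $m$-regular multigraph that satisfies \eqref{target}.

Suppose that an edge $\{i,j\}$ is a loop, a repeated edge, or an edge of $\A_0$. Degrees are bounded and every class is large. So there is an edge $\{i',j'\}$ with $y_{i'}=y_i$ and $y_{j'}=y_j$ whose endpoints are neither equal nor adjacent to $i$ or $j$ in either layer. Replace these two edges by $\{i,j'\}$ and $\{i',j\}$. This preserves the degrees and \eqref{target}. It also increases the number of distinct linked pairs that are neither loops nor edges of $\A_0$. Repetition therefore ends with the required simple graph $\bb B$.

\emph{Step 7: the models.} Let $\X$ be independent of everything else, with standard normal entries. Set $\alpha=0$ and $\bga=\bde=\bb 0$. For each $\beta$, put $\bb v=\y-\beta\boldsymbol\tau/(d+m)$. Assumption \ref{A1} holds, because the tails are uniformly exponential, the variance of $\pi$ is bounded below, and Step 3 changes only $O_p(\sqrt n)$ entries, each by one. On the event \eqref{target}, $\W\y=\boldsymbol\tau/(d+m)$, and the same data satisfy \eqref{E1} for every $\beta$. Off that event, use any fixed simple $m$-regular graph disjoint from $\A_0$, and let $\y$ solve \eqref{E1}.
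\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
Let $[\X,\bb v]$ have independent standard normal entries. For an integer $M$, put
\[
\bb c=\sum_{j=1}^M\beta^{j-1}\bL_0^j\bb v,\qquad\y=\X\bga+\bb v+\beta\bb c,\qquad\bb P=[\bb c,\ \bL_0\X].
\]
The first column of $\bb P-\bL_0\bS$ is $-\bL_0\X\bga-\beta^M\bL_0^{M+1}\bb v$, and the other columns vanish. As $\bga\to\bb 0$ and $M\to\infty$, one has $\boldsymbol\Omega\to0$, while the smallest eigenvalue of $\boldsymbol\Sigma$ stays bounded away from zero. So Lemma \ref{L2} applies for some fixed $\bga\ne\bb 0$ and $M$. It gives $\W\y=\bb c$ w.p.a.1.
\end{proof}

\section{Auxiliary Results}\label{AppB}

\begin{lemma}[Quadratic forms]\label{L1}
Let $\bb M$ be a nonrandom symmetric matrix with $\bb M\bi=\bb 0$ and trace zero. Let the pairs $(p_i,q_i)$ be exchangeable with bounded fourth moments. Then $E(\bb p^\top\bb M\bb q)^2\le C\|\bb M\|_F^2$.
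\end{lemma}

\begin{proof}
The second moment is $\sum M_{ij}M_{kl}E[p_iq_jp_kq_l]$. The expectation is bounded and depends only on which indices coincide. By inclusion--exclusion it is a bounded linear combination, over partitions of the four positions, of the indicators that the indices are constant on each block. A partition with a singleton contributes zero because $\bb M\bi=\bb 0$. The partition $\{i,j\},\{k,l\}$ contributes a multiple of $(\operatorname{tr}\bb M)^2=0$. Each of the three remaining partitions contributes at most $C\|\bb M\|_F^2$.
\end{proof}

\begin{lemma}[Networks with prescribed peer averages]\label{L2}
Let the layer be $d$-regular with $d$ fixed, let $\bL_0=\rho\W_0$, and let $0<\eps\le1-\rho$. Let $\bS$ and $\bb P$ be centered, jointly Gaussian $n\times(k+1)$ matrices. Suppose that the covariance matrix of any two columns of $[\bS,\bb P-\bL_0\bS]$ is a fixed polynomial in $\bL_0$ whose diagonal is constant for large $n$ and converges. Let $\boldsymbol\Sigma$ and $\boldsymbol\Omega$ be the limiting covariances of a row of $\bS$ and of a row of $\bb P-\bL_0\bS$.

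If $\boldsymbol\Omega\prec\eps^2\boldsymbol\Sigma$, then w.p.a.1 there is a network of the form \eqref{mix} with $\W\bS=\bb P$. It can be chosen as a function of $(\bS,\bb P)$, with at most $(k+3)n$ chosen links, and it satisfies Assumption \ref{A2}.
\end{lemma}

\begin{proof}
Each row is independent of all but boundedly many other rows. So sample covariances converge, and Assumption \ref{A2} follows once $\W\bS=\bb P$. Let $\bb V=(\bb P-\bL_0\bS)/(1-\rho)$, whose rows have limiting covariance $\boldsymbol\Omega_1\prec\boldsymbol\Sigma$. The task is to solve $\bb R\bS=\bb V$. One may assume $\boldsymbol\Omega_1\succ0$, by averaging solutions for $\bb V$ plus and minus a small independent Gaussian matrix. Write $S_i$ and $V_i$ for the rows.

\emph{An approximate solution.} Fix $\eta>0$. The first claim is that, w.p.a.1, some row-stochastic $\bb R_1$ with zero diagonal has column sums at most $1+\eta$ and satisfies $\max_i|(\bb R_1\bS)_i-V_i|\le\eta$.

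Partition $\mathbb R^{k+1}$ into congruent cubes $Q$ of diameter $\eta/2$. Let $p_Q=\Pr(S_i\in Q)$ and $q_Q=\Pr(V_i\in Q)$. Let $N_Q$ and $M_Q$ count the $S_i$ and the $V_i$ in $Q$. Their variances are at most $C$ times their means. Since $\boldsymbol\Omega_1\prec\boldsymbol\Sigma$, the ratio of the Gaussian densities gives, for large $n$,
\[
q_Q/p_Q\le C\exp\{-c_0\operatorname{dist}(0,Q)^2\}.
\]
Call $Q$ \emph{overloaded} if $M_Q\ge1$ and $M_Q>\eta(N_Q-1)/2$. Separate the cases $N_Q-1<np_Q/4$ and $N_Q-1\ge np_Q/4$. The Chebyshev and Markov inequalities give
\[
\Pr(Q\text{ is overloaded})\le\min\left\{\frac C{np_Q},\,nq_Q\right\}+\frac{8q_Q}{\eta p_Q}\le C\sqrt{\frac{q_Q}{p_Q}}+\frac{8q_Q}{\eta p_Q}.
\]
This is summable over $Q$, uniformly in $n$. So, with probability as close to one as desired, no cube outside a fixed finite family $\mathcal Q$ is overloaded.

If $V_i\in Q\notin\mathcal Q$, let row $i$ be uniform on $\{j\ne i:S_j\in Q\}$. These rows meet the error bound and together put at most $\eta/2$ on any column.

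If $V_i\in Q\in\mathcal Q$, let $V$ be $N(\bb 0,\boldsymbol\Omega_1)$ conditioned on $Q$. Let $Z$ be an independent $N(\bb 0,\boldsymbol\Sigma-\boldsymbol\Omega_1)$ vector conditioned on a centered ball of probability greater than $1/(1+\eta/2)$. For each cube $Q'$, let row $i$ spread the mass $\Pr(V+Z\in Q')$ uniformly over $\{j\ne i:S_j\in Q'\}$. Since $EZ=0$, the error of this row is at most $\eta$. Only finitely many cubes $Q'$ are involved, and without the conditioning $V+Z$ would be $N(\bb 0,\boldsymbol\Sigma)$. By the law of large numbers, these rows together put at most $1+\eta/2$ on any column w.p.a.1. This proves the claim.

\emph{An exact solution.} For small $\eta$, apply the claim to $\bb V/(1-\eta)$. Every row of $\bb V_2=\{\bb V-(1-\eta)\bb R_1\bS\}/\eta$ then has norm at most one. Fix $k+2$ disjoint balls such that any choice of one point from each has the unit ball in its convex hull. Each of these balls contains at least $c_0n$ of the $S_j$ w.p.a.1. So row $i$ of $\bb V_2$ is a convex combination of the $k+2$ averages of the $S_j$, $j\ne i$, over the balls.

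This gives a row-stochastic $\bb R_2$ with zero diagonal and $\bb R_2\bS=\bb V_2$. Its column sums are at most a constant $C$ that does not depend on $\eta$. Then $\bb R=(1-\eta)\bb R_1+\eta\bb R_2$ solves $\bb R\bS=\bb V$, with column sums at most $1+C\eta$. Now let $\eta$ tend to zero slowly with $n$.

The solutions form a polytope defined by nonnegativity, $(k+2)n$ equations, and $n$ further inequalities. Its lexicographically smallest point is a vertex, and so it has at most $(k+3)n$ nonzero entries.
\end{proof}

\begin{thebibliography}{99}

\bibitem{An} An, W., P. Estrada, J. Estrada, and D. Jacho-Ch\'avez. 2026. ``Estimating Peer Influence in Multilayer Networks.'' \emph{Social Networks} 86:252--265.

\bibitem{Bl} Blackwell, D. 1953. ``Equivalent Comparisons of Experiments.'' \emph{Annals of Mathematical Statistics} 24:265--272.

\bibitem{BDF} Bramoull\'e, Y., H. Djebbari, and B. Fortin. 2009. ``Identification of Peer Effects through Social Networks.'' \emph{Journal of Econometrics} 150:41--55.

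\bibitem{Ch} Chan, T. J., J. Estrada, K. Huynh, D. Jacho-Ch\'avez, C. T. Lam, and L. S\'anchez-Arag\'on. 2024. ``Estimating Social Effects with Randomized and Observational Network Data.'' \emph{Journal of Econometric Methods} 13:205--224.

\bibitem{Es} Estrada, J., K. P. Huynh, D. T. Jacho-Ch\'avez, and L. S\'anchez-Arag\'on. 2026. ``Regression with Observational Multilayered Network Data.'' arXiv:2608.01421.

\bibitem{Ga} Gao, M. 2024. ``Endogenous Interference in Randomized Experiments.'' arXiv:2412.02183.

\bibitem{Gr} Graham, B. S. 2008. ``Identifying Social Interactions through Conditional Variance Restrictions.'' \emph{Econometrica} 76:643--660.

\bibitem{HL} Hayes, A. and K. Levin. 2024. ``Minimax Rates for the Linear-in-Means Model Reveal an Identifiability-Estimability Gap.'' arXiv:2410.10772.

\bibitem{Jo} Jochmans, K. 2023. ``Peer Effects and Endogenous Social Interactions.'' \emph{Journal of Econometrics} 235:1203--1214. arXiv:2008.07886.

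\bibitem{KP} Kelejian, H. H. and I. R. Prucha. 1999. ``A Generalized Moments Estimator for the Autoregressive Parameter in a Spatial Model.'' \emph{International Economic Review} 40:509--533.

\bibitem{Ke} Kesten, H. 1959. ``Symmetric Random Walks on Groups.'' \emph{Transactions of the American Mathematical Society} 92:336--354.

\bibitem{Ku} Kuersteiner, G. M. and I. R. Prucha. 2020. ``Dynamic Spatial Panel Models: Networks, Common Shocks, and Sequential Exogeneity.'' \emph{Econometrica} 88:2109--2146.

\bibitem{Le} Lee, L.-F. 2007. ``GMM and 2SLS Estimation of Mixed Regressive, Spatial Autoregressive Models.'' \emph{Journal of Econometrics} 137:489--514.

\bibitem{LPS} Lubotzky, A., R. Phillips, and P. Sarnak. 1988. ``Ramanujan Graphs.'' \emph{Combinatorica} 8:261--277.

\bibitem{Mc} McKay, B. D. 1981. ``The Expected Eigenvalue Distribution of a Large Regular Graph.'' \emph{Linear Algebra and Its Applications} 40:203--216.

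\bibitem{MT} Megretski, A. and S. Treil. 1993. ``Power Distribution Inequalities in Optimization and Robustness of Uncertain Systems.'' \emph{Journal of Mathematical Systems, Estimation, and Control} 3:301--319.

\bibitem{WJ} Wang, W. W. and A. Jadbabaie. 2025. ``Weak Identification in Peer Effects Estimation.'' arXiv:2508.04897.

\end{thebibliography}
\end{document}
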